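# A Short Proof of Lexicographic Min-Max Optimality in Multi-distribution Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Wang, Syed, Schapire and Abernethy (2026) showed that approximate solutions of a regularized zero-sum game are approximately lexicographically min-max (lex-min-max) optimal, and that a stochastic online algorithm attains error $O(1/\log T)$ in $T$ rounds. Their analysis of the algorithm rests on the high-probability theory of stochastic mirror descent for saddle-point problems. We prove both results, for the same algorithm and parameters, without that theory. Apart from the Azuma–Hoeffding inequality, the proof consists of the bound $1+x\le e^x$, two telescoping sums, and a one-line comparison of sorted vectors. It also shows in what sense the rate is uniform over problems.

**Keywords:** Multi-distribution Learning, Lexicographic Min-Max Optimization, Online Learning

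## 1. Introduction

In multi-distribution learning (MDL), one model must serve $k$ populations (Blum et al., 2017; Haghtalab et al., 2022). The usual objective is the largest of the $k$ risks. The lex-min-max objective also asks that the second largest risk be as small as the largest permits, and so on down the list. Diana et al. (2021) studied a convex relaxation of this objective, and Wang et al. (2026) gave an online algorithm for the objective itself.

The proof of Wang et al., which is the only one we know, has three parts. They first solve the inner maximization of a regularized game and obtain a sum of exponentials. They then show that near-minimizers of this sum are nearly lex-min-max optimal, in a variant of Lemma 1 of Abernethy et al. (2024). Finally, they recast their algorithm as mirror descent on a product space and invoke the duality-gap bound of Nemirovski et al. (2009), in the form used by Zhang et al. (2023).

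Most of the work lies in the last part. It needs a product norm and its dual, strong convexity of the entropy, and the prox inequality for Bregman divergences. Inside the cited theorem, it also needs an auxiliary "ghost" run of mirror descent to control the noise against all comparators at once. *How much of this does the lexicographic guarantee require?*

None of these devices is needed. We read each group weight as the slope of a tangent line to the exponential function. One scalar recursion per group shows that these tangents nearly attain the exponential at the learner's risks, while at the risks of any other policy they lie below it. The contributions are as follows.

- We give a short, self-contained proof of Theorems 1 and 2 of Wang et al. The analysis of the algorithm uses no game, duality gap, norm, Bregman divergence or auxiliary iterates.
- We settle how the rate depends on the problem. With the original parameters, it holds for each problem with an absolute constant once $T$ is large enough. A small change of parameter makes it hold for all problems and all $T\ge2$. A counterexample shows that the original parameters do not have this stronger property.

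The ingredients are classical. Linearizing a convex objective and learning the slopes online is the method of Agrawal and Devanur (2015), whose argument is the closest to ours. The two telescoping sums are those of Zinkevich (2003) and Freund and Schapire (1997). The passage from samples to risks follows Cesa-Bianchi et al. (2004). Our comparison of sorted vectors condenses the one in Abernethy et al. and Wang et al., and the idea there is theirs.

## 2. Preliminaries

**Notation** Logarithms are natural. The $j$-th largest entry of $\mathbf r\in\mathbb R^k$ is $\sigma_j(\mathbf r)$. We abbreviate $\operatorname{avg}_t=\frac1T\sum_{t=1}^T$ and $\operatorname{avg}_i=\frac1k\sum_{i=1}^k$, and write $\operatorname{avg}_{t,i}$ for both together. For positive vectors, $\mathrm{KL}(\mathbf p\|\mathbf p')=\sum_i\big(p_i\log(p_i/p_i')-p_i+p_i'\big)$.

**Basic setting** A problem consists of a class $\mathcal H$ of $n\ge2$ hypotheses, distributions $\mathcal D^{(1)},\dots,\mathcal D^{(k)}$ over examples $z$, and a loss $\ell(h,z)\in[0,1]$. A policy $\mathbf q\in\Delta(\mathcal H)$ has risk vector $\mathbf r(\mathbf q)$, where
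$$r_i(\mathbf q)=\mathbb E_{h\sim\mathbf q,\;z\sim\mathcal D^{(i)}}\,\ell(h,z).$$
Every function on $\mathcal H$ is extended linearly to policies.

**Concentration** The proofs of the two theorems use one outside result (Hoeffding, 1963; Azuma, 1967). If $X_1,\dots,X_T\in[0,M]$ are adapted to a filtration $(\mathcal F_t)$, then for either choice of sign, with probability at least $1-\delta'$,
$$\pm\operatorname{avg}_t\big(X_t-\mathbb E[X_t\mid\mathcal F_{t-1}]\big)\le M\sqrt{\frac{\log(1/\delta')}{2T}}.\tag{1}$$

### 2.1. Performance Measure

We use the notion of Wang et al.; see also Hartman et al. (2023).

**Definition 1** *A policy $\mathbf q$ is $\varepsilon$-lex-min-max optimal if $\sigma_j(\mathbf r(\mathbf q))\le\sigma_j(\mathbf r(\mathbf q'))+\varepsilon$ for every $j\in[k]$ and every policy $\mathbf q'$ that satisfies $\sigma_m(\mathbf r(\mathbf q'))\le\sigma_m(\mathbf r(\mathbf q))$ for all $m<j$.*

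## 3. The Regularized Game and Its Guarantees

For $c>0$, the game of Wang et al. has payoff
$$\psi(\mathbf q,\mathbf p)=c\sum_{i=1}^kp_i\,r_i(\mathbf q)-\mathrm{KL}\Big(\mathbf p\,\Big\|\,\frac{\mathbf 1}{k}\Big),\qquad \mathbf p\in\mathcal P=\Big[\frac1k,\frac{e^c}k\Big]^k.$$

**Theorem 1 (Wang et al., 2026)** *If*
$$\max_{\mathbf p\in\mathcal P}\psi(\overline{\mathbf q},\mathbf p)-\min_{\mathbf q\in\Delta(\mathcal H)}\max_{\mathbf p\in\mathcal P}\psi(\mathbf q,\mathbf p)\le g,$$
*then $\overline{\mathbf q}$ is $\frac1c\log(k+kg)$-lex-min-max optimal.*

We will work with the exponential loss
$$\Phi(\mathbf q)=\operatorname{avg}_i e^{c\,r_i(\mathbf q)}.$$
Fix a minimizer $\mathbf q^*$ of $\Phi$, and let $\Phi^*=\Phi(\mathbf q^*)$.

### 3.1. The Algorithm

The algorithm of Wang et al. runs Hedge on $\mathbf q$ and projected gradient ascent on $\mathbf p$. We write it in the variables $u_i=kp_i$. Projection onto the box is then clipping of each coordinate to $[1,e^c]$.

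> **Algorithm 1** (parameters $c$, $\eta$, $T$)
>
> 1. Start with $\mathbf q_1$ uniform and $u_{1,i}=1$ for all $i$.
> 2. For $t=1,\dots,T$, draw $z_t^{(i)}\sim\mathcal D^{(i)}$ for each $i$, put $\ell_{t,i}(h)=\ell(h,z_t^{(i)})$, and update
> $$u_{t+1,i}=\operatorname{clip}_{[1,e^c]}\big(u_{t,i}+k\eta\,d_{t,i}\big),\qquad d_{t,i}=c\,\ell_{t,i}(\mathbf q_t)-\log u_{t,i},$$
> $$\mathbf q_{t+1}(h)=\mathbf q_t(h)\,e^{-y_t(h)}/Z_t,\qquad y_t(h)=\eta c\operatorname{avg}_i u_{t,i}\,\ell_{t,i}(h),$$
> where $Z_t$ normalizes $\mathbf q_{t+1}$.
> 3. Output $\overline{\mathbf q}_T=\operatorname{avg}_t\mathbf q_t$.

Wang et al. leave $\mathbf q_1$ unspecified. The uniform start is the one assumed by the mirror descent theorem that they cite.

**Lemma 1** *Let $c,\eta>0$ and $\delta\in(0,1)$, and set*
$$\kappa=\eta c^2e^c,\qquad A=\frac{e^{2c}}{2k\eta T}+\frac{k\eta c^2}2,\qquad B=\frac{\log n}{\eta T},\qquad \xi=ce^c\sqrt{\frac{\log((k+1)/\delta)}{2T}}.$$
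*With probability at least $1-\delta$,*
$$\Phi(\overline{\mathbf q}_T)\le e^{\kappa}\Phi^*+A+B+2\xi.$$

To state the rate precisely, call a group *trivial* if every hypothesis has risk $1$ on it. Define
$$\gamma=1-\min_{\mathbf q}\ \max_{i\text{ nontrivial}}r_i(\mathbf q),$$
with an empty maximum equal to $0$. The uniform policy shows that $\gamma>0$ for every problem.

**Theorem 2** *Let $\delta\in(0,\frac12]$, $\eta=\frac{\log n}{2k\sqrt{10T}}$ and $c=\log T^{1/4}$. For every problem and every $T\ge T_0$, with probability at least $1-\delta$ the output of Algorithm 1 is $\varepsilon$-lex-min-max optimal for*
$$\varepsilon=\frac{C}{\log T}\,\log\Big(k+k\log n\,\log\frac1\delta\Big).$$
*Here $C$ is an absolute constant and $T_0$ depends only on $\gamma$. If instead $c=\log T^{1/5}$, the same holds with $T_0=2$.*

**Comparison with the statement of Wang et al. (2026)** The first assertion is their Theorem 2, with their $c$ and $\eta$ and with the meaning of $O(\cdot)$ spelled out. Since every policy is $1$-lex-min-max optimal, the bound extends to all $T\ge2$ with a constant depending only on $\gamma$. For example, $\gamma\ge\frac12$ for binary classification with the zero-one loss whenever $\mathcal H$ contains both constant classifiers.

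One could also read their theorem as asserting a single constant for all problems and all $T$. For $c=\log T^{1/4}$ that reading is false, as Appendix A shows. The discrepancy comes from the Hedge gradient. Its entries can be as large as $ce^c$, whereas their Appendix A bounds them by $4\sqrt k\,e^c$. The last sentence of Theorem 2 restores the uniform statement.

## 4. Theoretical Analysis

The tangent line to $e^x$ of slope $u>0$ is $\tau(u,x)=u(1+x-\log u)$. The inequality $1+s\le e^s$, at $s=x-\log u$, says that
$$\tau(u,x)\le e^x,\qquad\text{with equality when }u=e^x.\tag{2}$$

**Lemma 2** *If $\Phi(\mathbf q)\le\Phi^*+g$, then $\mathbf q$ is $\frac1c\log(k+kg)$-lex-min-max optimal.*

**Proof** Take $j$ and $\mathbf q'$ as in Definition 1, and let $a_m=e^{c\sigma_m(\mathbf r(\mathbf q))}$ and $b_m=e^{c\sigma_m(\mathbf r(\mathbf q'))}$. We have $b_m\le a_m$ for $m<j$, $b_m\le b_j$ for $m\ge j$, and $b_j\ge1$. Hence
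$$\sum_{m\le j}a_m\;\le\;k\Phi(\mathbf q)\;\le\;\sum_{m=1}^k b_m+kg\;\le\;\sum_{m<j}a_m+(k+kg)\,b_j.$$
Thus $a_j\le(k+kg)b_j$. Take logarithms and divide by $c$. ∎

**Proof of Theorem 1** By definition, $\psi(\mathbf q,\mathbf p)=\operatorname{avg}_i\tau(kp_i,c\,r_i(\mathbf q))-1$. Since $e^{c\,r_i(\mathbf q)}\in[1,e^c]$, (2) gives $\max_{\mathbf p\in\mathcal P}\psi(\mathbf q,\mathbf p)=\Phi(\mathbf q)-1$. Apply Lemma 2. ∎

**Proof of Lemma 1** The policy $\mathbf q^*$ is fixed, and $\mathbf q_t$ and $u_{t,i}$ are determined before the samples of round $t$ are drawn. So $k+1$ applications of (1) show that, with probability at least $1-\delta$,
$$c\,r_i(\overline{\mathbf q}_T)\le\operatorname{avg}_t c\,\ell_{t,i}(\mathbf q_t)+\xi e^{-c}\quad\text{for all }i,\tag{3}$$
$$\operatorname{avg}_{t,i}u_{t,i}\,c\,\ell_{t,i}(\mathbf q^*)\le\operatorname{avg}_{t,i}u_{t,i}\,c\,r_i(\mathbf q^*)+\xi.\tag{4}$$
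The rest of the argument is deterministic.

*The slopes.* Fix $i$, drop it from the subscripts of $u$ and $d$, and let $v=e^{c\,r_i(\overline{\mathbf q}_T)}\in[1,e^c]$. Clipping does not increase the distance to $v$, and $|d_t|\le c$. Therefore
$$(u_{t+1}-v)^2\le(u_t-v)^2-2k\eta\,(v-u_t)\,d_t+(k\eta c)^2.$$
Summing over $t$ gives $\operatorname{avg}_t(v-u_t)d_t\le A$. By (2) we also have $\tau(v,\log u_t)\le u_t$, that is, $v\le u_t+v(\log v-\log u_t)$. Average this over $t$ and bound $\log v$ by (3):
$$v\;\le\;\operatorname{avg}_t(u_t+v\,d_t)+\xi\;\le\;\operatorname{avg}_t u_t(1+d_t)+A+\xi.\tag{5}$$
Here $u_t(1+d_t)$ is exactly $\tau\big(u_t,c\,\ell_{t,i}(\mathbf q_t)\big)$.

*The policy.* For $y\ge0$ we have $e^{-y}\le\frac1{1+y}\le1-y+y^2$. Also $y_t(h)^2\le(\eta c\operatorname{avg}_iu_{t,i})^2\le\eta\kappa\operatorname{avg}_iu_{t,i}$. Hence
$$\log Z_t\le Z_t-1\le-y_t(\mathbf q_t)+\eta\kappa\operatorname{avg}_iu_{t,i}.$$
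On the other hand, $\mathbf q_{T+1}(h)\le1$ gives $\sum_t\log Z_t\ge-\log n-\sum_ty_t(h)$ for every $h$. Combine the two bounds, average over $h\sim\mathbf q^*$, divide by $\eta T$, and use (4):
$$\operatorname{avg}_{t,i}u_{t,i}\,c\,\ell_{t,i}(\mathbf q_t)\le\operatorname{avg}_{t,i}u_{t,i}\big(c\,r_i(\mathbf q^*)+\kappa\big)+B+\xi.\tag{6}$$

Since $\tau(u,\cdot)$ is affine with slope $u$, inequalities (5), (6) and (2) give in turn
$$\begin{aligned}
\Phi(\overline{\mathbf q}_T)&\le\operatorname{avg}_{t,i}\tau\big(u_{t,i},\,c\,\ell_{t,i}(\mathbf q_t)\big)+A+\xi\\
&\le\operatorname{avg}_{t,i}\tau\big(u_{t,i},\,c\,r_i(\mathbf q^*)+\kappa\big)+A+B+2\xi\\
&\le e^\kappa\Phi^*+A+B+2\xi.
\end{aligned}$$
∎

It remains to substitute the parameters.

**Proof of Theorem 2** All implied constants in this proof are absolute. Let $N=k+k\log n\log\frac1\delta$ and $\Gamma=\Phi(\overline{\mathbf q}_T)-\Phi^*$. Then $N>1.4$, and each of $k$, $\log n$ and $\log\frac1\delta$ is $O(N)$. By Lemma 2, it suffices to show that $\Gamma=O(N^2)$ on the event of Lemma 1.

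A trivial group almost surely adds the same amount to every $y_t(h)$, and it adds a constant to $\Phi$. It therefore affects neither $\mathbf q_t$ nor $\Gamma$. Omit such groups from all sums over $i$, keeping the factor $\frac1k$. The proof of Lemma 1 is unchanged, and now $\Phi^*\le e^{(1-\gamma)c}$.

Both choices of $c$ satisfy $c^2\le ce^c\le e^{2c}\le\sqrt T$, so
$$\rho:=A+B+2\xi\le\frac{\sqrt{10}}{\log n}+\frac{\log n}{4\sqrt{10}}+2\sqrt{10}\,k+\sqrt{2\log\tfrac{k+1}\delta}=O(N).$$
Multiplying the bound of Lemma 1 by $e^{-\kappa}\in[1-\kappa,1]$ gives
$$\Gamma\le\kappa\,\Phi(\overline{\mathbf q}_T)+\rho\le\kappa e^c+\rho.\tag{7}$$

If $c=\log T^{1/5}$, then $\kappa e^c=O(Nc^2e^{-c/2})=O(N)$, and we are done.

If $c=\log T^{1/4}$, then $\kappa=O(Nc^2e^{-c})$. Substituting $\Phi(\overline{\mathbf q}_T)=\Phi^*+\Gamma\le e^{(1-\gamma)c}+\kappa e^c+\rho$ into the first inequality of (7) gives
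$$\Gamma=O\big(Nc^2e^{-\gamma c}+N^2\big).\tag{8}$$
Choose $T_0\ge2$ so that $c^2e^{-\gamma c}\le1$ for all $T\ge T_0$. ∎

## 5. Conclusion and Future Work

The guarantees of Wang et al. follow from the tangent inequality (2), two telescoping sums and scalar concentration. Ghost iterates are unnecessary for two reasons. The learner is compared with one fixed policy $\mathbf q^*$. The only comparator that depends on the data is the bounded scalar $v$, which factors out of the noise in (3).

The counterexample below concerns one tuning of one algorithm. We do not address the question, raised by Wang et al., of the best rate that any learner can attain.

## Appendix A. The Threshold $T_0$ Cannot Be Removed

This appendix is not used in the proofs above. For $c=\log T^{1/4}$ and fixed $k,n,\delta$, the bound (8) gives error $O(\log\log T/\log T)$ uniformly over problems. We show that this order is attained.

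**Proposition 1** *Let $c=\log T^{1/4}$ and $\eta=\Theta(T^{-1/2})$. There are problems with $k=3$ and $n=2$, one for each large $T$, on which the output of Algorithm 1 fails to be $\frac{\log c}{140c}$-lex-min-max optimal with probability tending to $1$.*

**Proof** Let $L=\frac1{20}\log c$ and $w=c^{2/3}$. The losses of $(h_1,h_2)$ are as follows.

- On group 1 they are $(0,1)$ or $(1,0)$ with probability $1/c$ each, and $(1,1)$ otherwise.
- On group 2 they are always $(2L/c,\,0)$.
- On group 3 they are always $(0,\,L/c)$.

A policy with weight $s$ on $h_1$ has risks $\big(1-\frac1c,\ \frac{2Ls}c,\ \frac{L(1-s)}c\big)$. For large $T$, the largest risk does not depend on $s$. The second largest is $\frac{2L}{3c}$ at $s=\frac13$, and it is at least $\frac{5L}{6c}$ for $s\le\frac16$. The difference exceeds $\frac L{7c}=\frac{\log c}{140c}$.

Write $s_t=\mathbf q_t(h_1)$ and $\langle Y\rangle=\operatorname{avg}_t\mathbb E\,Y_t$. By Markov's inequality, it suffices to show that $\langle s\rangle=o(1)$.

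*The dynamics.* For large $T$ we have $3\eta\le1$, so $u\mapsto u-3\eta\log u$ is increasing on $[1,\infty)$. Hence, for $0\le x\le X$, the map $u\mapsto u+3\eta(x-\log u)$ sends $[1,e^X]$ into itself. It follows that clipping never acts, that $u_{t,2}\le e^{2L}$, and that $u_{t,3}\le e^L$.

Let $\theta_t=\log\frac{s_t}{1-s_t}$ and $\zeta_t=\ell_{t,1}(h_2)-\ell_{t,1}(h_1)$. Then $\theta_1=0$ and
$$D_t:=\theta_{t+1}-\theta_t=\tfrac\eta3\big(c\,u_{t,1}\zeta_t-2Lu_{t,2}+Lu_{t,3}\big).$$
Let $\mathbb E_t$ denote expectation given the rounds before $t$. Since $\mathbb E_t\zeta_t=0$, $\mathbb E_t\zeta_t^2=2/c$ and $\eta e^{2c}=\Theta(1)$, for large $T$ we have
$$|D_t|\le w,\qquad|\mathbb E_tD_t|\le\eta Le^{2L},\qquad\mathbb E_tD_t^2=O(\eta c).\tag{9}$$
Moreover, $\mathbb E_tD_t^2=\Omega(\eta ce^{-2L})$ whenever $u_{t,1}\ge e^{c-L}$.

Consider the martingale $M_t=\frac{\eta c}3\sum_{t'<t}u_{t',1}\zeta_{t'}$. Doob's inequality $\mathbb E\max_tM_t^2\le4\,\mathbb EM_{T+1}^2$ gives
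$$\mathbb E\max_t|M_t|=O\big(\sqrt{T\eta c}\big)=o(\eta T).\tag{10}$$

*Step 1: $|\theta_t|$ is rarely small.* Telescoping the update of $u_{t,1}$ gives $\langle c-1-\log u_1\rangle\le e^c/(3\eta T)=o(1)$. Since $c-\log u_{t,1}\ge0$, Markov's inequality yields $\langle\mathbb 1\{u_1<e^{c-L}\}\rangle\le2/L$.

The function $f(\theta)=\sqrt{\theta^2+w^2}$ is convex and $1$-Lipschitz, and $f''\ge\frac1{12w}$ on $[-2w,2w]$. Therefore
$$f(\theta_{t+1})-f(\theta_t)\ge f'(\theta_t)D_t+\mathbb 1\{|\theta_t|\le w\}\frac{D_t^2}{24w}.$$
By (9) and (10), $\mathbb E|\theta_{T+1}|=O(T\eta Le^{2L})$. Summing and taking expectations thus gives $\langle\mathbb 1\{|\theta|\le w\}D^2\rangle=O(w\eta Le^{2L})$. With the lower bound on $\mathbb E_tD_t^2$, we obtain
$$\langle\mathbb 1\{|\theta|\le w\}\rangle\le2/L+O\big(wLe^{4L}/c\big)=o(1).\tag{11}$$

*Step 2: time spent on $h_1$ makes $u_{t,2}$ large.* Fix a smooth $\chi:\mathbb R\to[0,1]$ equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$, and put $\chi_t=\chi(\theta_t/w)$. Then
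$$u_{t+1,2}\,\chi_{t+1}-u_{t,2}\,\chi_t=3\eta\,\chi_t\,(2Ls_t-\log u_{t,2})+u_{t+1,2}\,(\chi_{t+1}-\chi_t).$$
The value $u_{t+1,2}$ does not depend on the samples of round $t$. Sum over $t$, and bound $\mathbb E_t[\chi_{t+1}-\chi_t]$ by Taylor's theorem and (9):
$$\big|\langle\chi\,(2Ls-\log u_2)\rangle\big|=O\Big(e^{2L}\Big(\frac1{\eta T}+\frac{Le^{2L}}w+\frac c{w^2}\Big)\Big)=o(1).$$
Both $\chi_t(1-s_t)$ and $s_t-\chi_t$ are at most $\mathbb 1\{|\theta_t|\le w\}+e^{-w}$. So (11) gives $\langle\chi\,(2L-\log u_2)\rangle=o(L)$ and $\langle s\rangle\le\langle\chi\rangle+o(1)$. Distinguishing whether or not $u_{t,2}<e^{3L/2}$, we also have
$$\chi_t\le\tfrac2L\,\chi_t\,(2L-\log u_{t,2})+e^{-3L/2}u_{t,2}.$$
Together these bounds give
$$\langle s\rangle\le e^{-3L/2}\langle u_2\rangle+o(1).\tag{12}$$

*Step 3: $u_{t,2}$ is small on average.* Let $t_0$ be the last $t\le T+1$ with $\theta_t\ge0$. Then
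$$0\le\theta_{t_0}\le\max_t|M_t|+\tfrac{\eta L}3\Big(Te^L-2\sum_{t<t_0}u_{t,2}\Big).$$
By (10), $\mathbb E\sum_{t<t_0}u_{t,2}=O(Te^L)$.

For $t>t_0$ we have $2Ls_t\le L$. So $u_{t,2}$ falls by at least $3\eta$ in each round in which it exceeds $e^{L+1}$, and once it is at most $e^{L+1}$ it stays so. The rounds $t\ge t_0$ therefore contribute at most $Te^{L+1}+O(e^{4L}/\eta)=O(Te^L)$ to $\sum_tu_{t,2}$.

Thus $\langle u_2\rangle=O(e^L)$, and (12) gives $\langle s\rangle=o(1)$. ∎
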